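# A sharp threshold for efficient aggregation of permutations in the Ulam–Mallows model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Ulam distance, the median of a set of permutations is NP-hard to compute, and a Mallows sample shares very little order with its center. We determine how many samples are needed to recover that center, for a fixed dispersion $\theta>0$ and a number of items $n\to\infty$.

Exact recovery has a sharp threshold at $n\log n/\kappa$ samples, where $\kappa=(e^\theta+1)(1-e^{-\theta/2})^2$. A polynomial-time algorithm attains the threshold without knowing $\theta$. Above the threshold, it returns the exact Ulam median with high probability. Below it, and down to $n^{3/4}\operatorname{polylog}n$ samples, its expected Kendall's-$\tau$ error is optimal up to a polylogarithmic factor.

## 1 Introduction

Permutation aggregation has a metric formulation, in which one minimizes the total distance to the data, and a statistical one, in which one estimates the center of the distribution that generated them. For the Mallows model under Kendall's-$\tau$, both have efficient solutions [4, 5].

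Irurozki and Clémençon [15] propose to treat many Mallows models with a single local search on a statistical depth. They name the Ulam model as one for which no earlier guarantee existed, but do not determine how many samples it requires. This model is difficult for two reasons. Its maximum likelihood estimator is the Ulam median, which is NP-hard to compute [11, 13] and to approximate within some constant factor [2]. Also, a sample agrees with the center on the order of only $O(\sqrt n)$ items, which is within a constant factor of what a uniform permutation achieves.

**Problem statement: recovering the center** Fix $\theta>0$. We observe $N$ independent permutations of $n$ items, each drawn with probability proportional to $e^{-\theta d_U(\sigma,\sigma_0)}$, where $d_U$ is the Ulam distance. How large must $N$ be to find $\sigma_0$, and does polynomial time suffice at that sample size?

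**Contribution** Put
$$\kappa=(e^\theta+1)(1-e^{-\theta/2})^2,\qquad N^*=\frac{n\log n}{\kappa}.$$
For fixed $\theta$ and $\varepsilon$, and $n\to\infty$, we prove the following.

- With $(1-\varepsilon)N^*$ samples, every estimator fails to recover a uniformly chosen center, with high probability.
- With $(1+\varepsilon)N^*$ samples, a polynomial-time algorithm recovers any center with high probability. Its output is then the unique Ulam median of the sample.
- For $n^{3/4}\log^{30}n\le N=O(n\log n)$, the optimal expected Kendall's-$\tau$ error is $(n^2/N)e^{-\kappa N/n}$ up to a polylogarithmic factor. The same algorithm attains it up to such a factor.

In comparison, pairwise majority and the Kemeny rule need $\Omega(n^2)$ samples for exact recovery in this model (Section 3.1).

## 2 Preliminaries

A permutation $\sigma\in\mathfrak S_n$ gives rank $\sigma(i)$ to item $i\in[n]$. We write $\Lambda=\log n$ and $(n)_r=n(n-1)\cdots(n-r+1)$. Positive constants $c,C$ may change between lines and depend only on fixed parameters such as $\theta$. We take $n$ large.

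A quantity is *polylogarithmic* if it is at most a fixed power of $\Lambda$, and $\widetilde O$ hides such factors. It is *negligible* if it is $n^{-\omega(1)}$. All estimates are uniform in the items and deterministic permutations involved.

### 2.1 The ranking model

Let $L_\pi(\sigma)$ be the size of the largest set of items that $\pi$ and $\sigma$ order identically. The Ulam distance is $d_U(\pi,\sigma)=n-L_\pi(\sigma)$.

**Definition 1** (ULAM–MALLOWS MODEL). *Let $q=e^\theta$. The model with center $\pi$ is $P_\pi(\sigma)=q^{L_\pi(\sigma)}/(n!\,z_n)$, where $z_n$ is the mean of $q^{L_\pi}$ under the uniform distribution.*

It is convenient to replace ranks by continuous variables.

**Definition 2** (HEIGHTS AND CHAINS). *Given $\sigma$, draw $n$ independent uniform points of $[0,n]$. The* height *$x_i$ of item $i$ is the $\sigma(i)$-th smallest of them. A* $\pi$-chain *is a set of items whose heights increase in the order $\pi$. A* $\pi$-geodesic *is a $\pi$-chain of maximum size, and this size is $L_\pi(x)=L_\pi(\sigma)$.*

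Under $P_\pi$, the vector $x$ has density $q^{L_\pi(x)}/z_n$ with respect to the uniform distribution $U$ on $[0,n]^n$.

In the proofs we name the items so that $\sigma_0$ is the identity. We then write $P$, $\mathbb E$, $L$, *chain* and *geodesic* without mentioning the center. A *$\Delta$-geodesic*, for a number $\Delta$, is a chain of size at least $L-\Delta$. The *displacement* of $\pi$ is $\max_i|\pi(i)-i|$.

Deleting an item lowers $L$ by zero or one. Hence $z_n$ is nondecreasing, and for every $R\subseteq[n]$,
$$\text{given the other heights, }(x_i)_{i\in R}\text{ has density at most }q^{|R|}\text{ relative to uniform.}\tag{1}$$

### 2.2 Aggregation and depth

An *Ulam median* of a sample $S$ minimizes $\sum_{\sigma\in S}d_U(\pi,\sigma)$ over $\pi$. Equivalently, it maximizes the empirical depth used in [15], which here is $|S|^{-1}\sum_{\sigma\in S}L_\pi(\sigma)-1$.

**Earlier statistical work** Computational procedures for the Ulam–Mallows model are developed in [14]. The monotonicity argument of [15] pairs the permutations that a move brings closer with those that it takes farther away. That pairing is not established for insertions, which can also leave a distance unchanged, and we do not rely on it.

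Chakraborty, Das and Krauthgamer [6] recover the center from $O(\log n)$ samples in a much less noisy model, where most items are never moved. Mallows models with $L_\alpha$ distances are treated in [1]. Refining a ranking in stages is an idea from noisy sorting [4, 17], and a transition from polynomial to exponential error is known for pairwise comparisons [7].

**Ranking by wins** Given a declared order for each pair of items, *ranking by wins* sorts the items by
$$a_i=1+\#\{j:\ j\text{ is declared before }i\}.$$
We use the following standard observation (compare [8]). If $\pi$ sorts any real vector $a$, then
$$\|\pi-\mathrm{id}\|_p\le 2\|a-\mathrm{id}\|_p\qquad(p=1,\infty).\tag{2}$$
Indeed, sorting minimizes $\|a-\pi\|_p$ over permutations, and the triangle inequality applies. We also use the bound $d_\tau(\pi,\mathrm{id})\le\|\pi-\mathrm{id}\|_1$ on Kendall's-$\tau$ distance [10].

### 2.3 Increasing subsequences

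We need three known results.

**Robinson–Schensted** Let $\lambda$ be the shape associated with $x_1,\dots,x_n$. Then $\lambda_1=L$, and $\lambda_1+\lambda_2$ is the largest total size of two disjoint chains [12]. Under $U$, the shape $\lambda$ has probability $(f^\lambda)^2/n!$, where $f^\lambda$ counts standard tableaux. For $\xi_k=\operatorname{sign}(x_{k+1}-x_k)$,
$$\mathbb E_U[\xi_k\mid\lambda]=\chi^\lambda/f^\lambda,\tag{3}$$
where $\chi^\lambda$ is the irreducible character at a transposition. Indeed, the recording tableau is uniform given $\lambda$ and has the same descents as $x$. The number of tableaux with a descent at $k$ does not depend on $k$ [20, Proposition 7.19.9]. For $k=1$, (3) is the Murnaghan–Nakayama rule.

**The Lascoux–Thibon identity** Let $s_\lambda$ and $p_r$ be the Schur and power-sum symmetric functions. Define
$$F(\lambda)=(q-1)\sum_{i\ge1}q^{\lambda_i-i},\qquad \sum_{k\ge0}H_kt^k=\exp\Big(\sum_{r\ge1}(q^r-1)p_rt^r/r\Big).$$
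By [16, Lemma 3.1, Proposition 3.3 and Section 4],
$$\sum_{\lambda\vdash n}f^\lambda F(\lambda)s_\lambda=\sum_{k=0}^n\binom nk(1-1/q)^kp_1^{n-k}H_k.\tag{4}$$

**Reimer's inequality** For independent, finitely valued coordinates, the probability that two events are certified by disjoint sets of coordinates is at most the product of their probabilities [18]. We apply this to the existence of chains of given sizes in given height intervals. For these events, the continuous version follows by rounding heights to a grid and letting the mesh tend to zero.

## 3 Contribution: Aggregation at the information threshold

The algorithm maintains a permutation $\pi$ and a bound $D$ on its displacement. It uses $\pi$ to locate the geodesic of each new sample, and uses the geodesics to halve $D$. Once $D$ is polylogarithmic, it compares the depths of neighbouring permutations.

**Scores** Fix $\pi$, $D$, a rank $v\in[n]$ and a height vector $x$. Regard heights as points of the circle $\mathbb R/n\mathbb Z$, with distance $\|\cdot\|$. Put
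$$u=10D+\Lambda^6\sqrt n,\qquad B=\{j:|\pi(j)-v|\le4D\},\qquad J=\{j:4D<|\pi(j)-v|\le\Lambda^3u\}.$$
Choose $\hat a\in\{0,\dots,n-1\}$ to maximize
$$Z(a)=\#\{j\in J:\|x_j-\pi(j)-a\|\le u\},$$
taking the smallest maximizer. Let $W$ be the arc of radius $3u$ around $v+\hat a$.

For $i\in B$, the *score* $S_i^v(x)$ is zero if $x_i\notin W$. Otherwise it is the distance along $W$ from the first point of $\{x_j:j\in B\}\cap W$ to $x_i$.

**Algorithm 1: Ulam aggregation**

*Data:* $N$ permutations. *Result:* $\widehat\sigma$.

1. Convert the samples to heights. Set $w=\lceil\Lambda^2n^{3/4}\rceil$ and the batch size $M=\lfloor\min(N,n)/(4\Lambda)\rfloor$.
2. For each item $i$, find an integer $a_i\in[w,n-w]$ that maximizes the number of samples in the first batch with $|x_i-a_i|\le w$. Let $\pi$ sort the $a_i$, and set $D=4w$.
3. While $D\ge\Lambda^{26}n/M$, take a fresh batch and do the following.
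   - Order each pair with $|\pi(i)-\pi(j)|>2D$ as $\pi$ does.
   - Order each other pair by increasing batch total of the scores $S^v$, where $v=\min(\pi(i),\pi(j))$.
   - Replace $\pi$ by the ranking by wins, and $D$ by $D/2$.
4. If $N<n$, return $\pi$.
5. Order each pair with $|\pi(i)-\pi(j)|>2D$ as $\pi$ does. For each other pair, move its later item in $\pi$ to just after its earlier item. Compare this permutation with the one in which the two items are exchanged, and order the pair as in the one with larger depth on the unused samples. Return the ranking by wins.

Other ties are broken arbitrarily. The algorithm does not use $\theta$. The next two theorems are our main results.

**Theorem 3** (SHARP THRESHOLD). *Fix $\theta>0$ and $0<\varepsilon<1$, and let $n\to\infty$.*

*(a) If $N\ge(1+\varepsilon)N^*$, then for every $\sigma_0$, with probability $1-o(1)$, Algorithm 1 returns $\sigma_0$ and $\sigma_0$ is the unique Ulam median of the sample.*

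*(b) If $N\le(1-\varepsilon)N^*$ and $\sigma_0$ is uniform, every estimator returns $\sigma_0$ with probability $o(1)$.*

**Theorem 4** (OPTIMAL ERROR). *Fix $\theta,C_0>0$, let $n$ be large, and suppose $\Lambda^{30}n^{3/4}\le N\le C_0n\Lambda$. For every $\sigma_0$, Algorithm 1 satisfies*
$$\mathbb E\,d_\tau(\widehat\sigma,\sigma_0)\le C\Lambda^{28}\,\frac{n^2}{N}e^{-\kappa N/n}.$$
*For uniform $\sigma_0$, every estimator has expected error at least $c\,(n^2/N)e^{-\kappa N/n}$.*

The running time is given in Lemma 14. To prove the theorems, we first compute the information that a sample carries about two consecutive items. We then study long chains and use their geometry to analyze the algorithm.

### 3.1 The information in an adjacent exchange

Put $\beta=q^{1/2}-q^{-1/2}$ and $\beta'=q^{1/4}-q^{-1/4}$, and note that $2\beta'<\beta$. Let
$$A_n=\sum_{k=0}^n\binom nk\frac{\beta^{2k}}{k!}.$$
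Let $K$ be a random integer whose law is proportional to these summands. A *box* is a set of $\ell$ items together with a height interval of length $h$. Its *value* is the largest size of a chain of these items with heights in the interval.

The exponential rate in the next lemma also follows from the large deviation results of [9, 19]. We need more precise bounds.

**Lemma 5** (PARTITION FUNCTION).

*(a) $A_m\le z_m\le CA_m\le Ce^{2\beta\sqrt m}$ for all $m\ge0$, and $A_n\ge cn^{-1/2}e^{2\beta\sqrt n}$.*

*(b) The value $X$ of a box satisfies*
$$\mathbb E_Uq^X\le C\sum_k\binom\ell k\frac{(\beta^2h/n)^k}{k!}\le Ce^{2\beta\sqrt{\ell h/n}}.$$

*(c) Take two boxes on the same $\ell$ items, with interval lengths $h,h'$. Let $X_2$ be the largest total size of two disjoint chains, one in each box. Then*
$$\mathbb E_Uq^{X_2/2}\le C\exp\big(2\beta'\sqrt{\ell h/n}+2\beta'\sqrt{\ell h'/n}\big).$$

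*(d) $\mathbb E_U|F(\lambda)-(1-1/q)q^L|\le e^{-c\sqrt n}A_n$.*

*(e) $\mathbb E(K)_r\le\beta^r\sqrt{(n)_r}$ for $1\le r\le n$, and $\mathbb E(K)_2=\beta^2n+O(\sqrt n)$. Moreover, $1-z_{n-1}/z_n\ge c/\sqrt n$.*

*Proof.* The coefficients of $p_1^n$ and $p_2p_1^{n-2}$ in $s_\lambda$ are $f^\lambda/n!$ and $\chi^\lambda/(2(n-2)!)$. Extracting them from (4) and using (3) gives
$$\mathbb E_UF=A_n,\qquad \mathbb E_U[F\xi_k]=A_n\,\frac{q+1}{q-1}\,\frac{\mathbb E(K)_2}{n(n-1)}.\tag{5}$$

(a) We have $(1-1/q)q^{\lambda_1}\le F\le q^{\lambda_1}$, which compares $A_m$ and $z_m$. Next, $A_m\le\sum_k(\beta^2m)^k/k!^2\le e^{2\beta\sqrt m}$. For the lower bound, keep the term $k=\lfloor\beta\sqrt n\rfloor$ and use $(n)_k\ge cn^k$ and Stirling's formula.

(b) The number $Q$ of points in the box is binomial with parameters $\ell$ and $h/n$, and their relative order is uniform. Hence $\mathbb E_Uq^X=\mathbb Ez_Q\le C\,\mathbb EA_Q$. Now use $\mathbb E\binom Qk=\binom\ell k(h/n)^k$.

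(c) Let $X,X'$ be the values of the boxes. Reimer's inequality bounds the expectation by
$$\sum_{a,b\ge0}q^{(a+b)/2}\,U(X\ge a)\,U(X'\ge b)\le C\,\mathbb E_Uq^{X/2}\,\mathbb E_Uq^{X'/2}.$$
Apply (b) with $\sqrt q$ in place of $q$.

(d) The difference lies between $0$ and $q^{\lambda_2}\le q^{(\lambda_1+\lambda_2)/2}$. By (c), its mean is at most $Ce^{4\beta'\sqrt n}$. Use (a) and $2\beta'<\beta$.

(e) Shifting the summation index gives
$$\mathbb E[(K)_r^2]=\beta^{2r}(n)_rA_{n-r}/A_n\le\beta^{2r}(n)_r.$$
This proves the first claim. Also $A_{n-1}/A_n=1-\mathbb EK/n$, so $\mathbb EK^2=\beta^2n+O(\sqrt n)$, which proves the second.

Consecutive summands of $A_n$ have ratio $\beta^2(n-k)/(k+1)^2$. This is at least $2$ when $k+1\le\beta\sqrt n/2$, so $\mathbb EK\ge c\sqrt n$. By (d) and (5), $z_{n-1}/z_n$ differs negligibly from $A_{n-1}/A_n$. The last claim follows. □

Let $Y_k=L-L_{(k\;k+1)}\in\{-1,0,1\}$, where $(k\;k+1)$ is the identity with items $k$ and $k+1$ exchanged. Then $q^{Y_k}$ is the likelihood ratio between these two centers. We have $Y_k=1$ exactly when every geodesic contains both items.

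**Theorem 6** (LAW OF AN ADJACENT EXCHANGE). *There is $\rho=(q+1)/n+O(n^{-3/2})$ such that, for every $1\le k<n$,*
$$P(Y_k=1)=\rho,\qquad P(Y_k=-1)=\rho/q.$$

*Proof.* Exchanging $x_k$ and $x_{k+1}$ preserves $U$, changes the sign of $Y_k$, and multiplies the density by $q^{-Y_k}$. Therefore $P(Y_k=-1)=P(Y_k=1)/q$. Similarly, every bounded function $g$ that changes sign under the exchange satisfies
$$\mathbb Eg=(1-1/q)\,\mathbb E[g\,\mathbf 1\{Y_k=1\}].\tag{6}$$
Take $g=\xi_k$, which equals $1$ when $Y_k=1$. By (3), $\mathbb E\xi_k=\mathbb E_U[q^L\xi_k]/z_n$ does not depend on $k$. By (5) and Lemma 5(d,e),
$$\mathbb E\xi_k=\frac{q+1}{q-1}\frac{\beta^2}{n}+O(n^{-3/2})=\Big(1-\frac1q\Big)\frac{q+1}{n}+O(n^{-3/2}).\qquad\square$$

The constant in the threshold comes from
$$\big(\sqrt\rho-\sqrt{\rho/q}\big)^2=\kappa/n+O(n^{-3/2}).\tag{7}$$

The proof also shows that $P(x_k<x_{k+1})=1/2+O(1/n)$. If $N=o(n^2)$, the $N$ comparisons of this pair are within total variation $o(1)$ of fair coins. With probability at least $1/2-o(1)$, the correct order then lacks a strict majority, and $\sigma_0$ is not the unique Kemeny ranking.

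### 3.2 The geometry of long chains

**Lemma 7** (PRESCRIBED ITEMS). *For every set $R$ of $r\ge1$ items, the probability that some geodesic contains $R$ is at most $(C/\sqrt n)^r$. Consequently, for $1\le k<n$,*
$$\mathbb E[(x_{k+1}-x_k)\mathbf 1\{Y_k=1\}]\ge c/\sqrt n.\tag{8}$$

*Proof.* The set $R$ cuts the other items into consecutive groups of sizes $\ell_0,\dots,\ell_r$. If $R$ is a chain, its heights cut $[0,n]$ into intervals of lengths $ny_0,\dots,ny_r$. If $R$ lies in a geodesic, then $L$ equals $r$ plus the values of the corresponding boxes. Under $U$, these values are independent given the heights of $R$.

By Lemma 5(a,b), the probability is at most
$$\frac{q^rC^{r+1}}{A_n}\int_{y_0+\dots+y_r=1}\ \prod_{t=0}^r\ \sum_{k_t}\binom{\ell_t}{k_t}\frac{(\beta^2y_t)^{k_t}}{k_t!}\,dy_1\cdots dy_r.$$
The Dirichlet integral and Vandermonde's identity turn this into
$$\frac{q^rC^{r+1}}{A_n}\sum_k\binom{n-r}{k}\frac{\beta^{2k}}{(k+r)!}=q^rC^{r+1}\beta^{-2r}\frac{\mathbb E(K)_r}{(n)_r}.$$
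Lemma 5(e) and $(n)_r\ge(n/e)^r$ give the first claim.

If $Y_k=1$, then $k$ lies on a geodesic of the configuration with item $k+1$ deleted. Moreover, $P$ is at most $q$ times the product of the model on those $n-1$ items and an independent uniform $x_{k+1}$. Thus
$$P(Y_k=1,\ x_{k+1}-x_k\le\eta\sqrt n)\le C\eta/n.$$
For a small constant $\eta$ this is at most $\rho/2$, which proves (8). □

Part (a) of the next lemma follows the strategy of Basu and Ganguly [3] for last passage percolation, which is to bound the cost of forcing a path through prescribed points. To *extend* a chain, add two virtual items $0$ and $n+1$, with heights $0$ and $n$.

**Lemma 8** (REGULARITY AND INTERSECTION). *Let $\Delta\ge\Lambda$ be polylogarithmic. Outside an event of negligible probability, both of the following hold.*

*(a) Any items $i<j$ of an extended $\Delta$-geodesic satisfy*
$$|x_j-x_i-(j-i)|\le2\Delta n^{1/4}\sqrt{j-i}+2\Delta^2\sqrt n.$$

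*(b) Any two $\Delta$-geodesics share an item in every interval of at least $\Delta^2\sqrt n$ consecutive items.*

*Proof.* Divide the items into three consecutive groups of sizes $\ell_1,\ell_2,\ell_3$. The corresponding parts of a chain are separated by two heights $y\le y'$. Put
$$(h_1,h_2,h_3)=(\lfloor y\rfloor,\ \lfloor y'\rfloor-\lfloor y\rfloor,\ n-\lfloor y'\rfloor).$$
The chain lies in three boxes determined by these integers, with interval lengths at most $h_t+1$. The added $1$ changes the bounds of Lemma 5(b,c) only by a constant factor. Boxes on different groups are independent under $U$, and there are polynomially many choices of the integers.

(a) Cut the items after $i$ and after $j$, and take $y=x_i$ and $y'=x_j$. Since $\sum\ell_t=\sum h_t=n$, the probability that three given boxes contain a $\Delta$-geodesic is at most
$$\frac{Cq^\Delta}{z_n}\exp\Big(2\beta\sum_t\sqrt{\ell_th_t/n}\Big)\le C\sqrt n\,q^\Delta\exp\Big(-\frac\beta{\sqrt n}\sum_t\big(\sqrt{\ell_t}-\sqrt{h_t}\big)^2\Big).$$
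A union bound gives $|\sqrt{h_2}-\sqrt{\ell_2}|\le\Delta n^{1/4}$, except with negligible probability. Then $|h_2-\ell_2|\le2\Delta n^{1/4}\sqrt{\ell_2}+\Delta^2\sqrt n$, which implies (a).

(b) Let the middle group be the given interval, and suppose that $\Delta$-geodesics $\gamma,\gamma'$ are disjoint there. We have $q^L\le q^\Delta q^{(|\gamma|+|\gamma'|)/2}$. Fix the boxes of both chains. Apply Lemma 5(c) to the middle group, and Cauchy–Schwarz and Lemma 5(b) to the outer groups. Each chain contributes to the exponent at most
$$\frac{\beta\sqrt{\ell_1h_1}+2\beta'\sqrt{\ell_2h_2}+\beta\sqrt{\ell_3h_3}}{\sqrt n}\le\sqrt{\beta^2(n-\ell_2)+4\beta'^2\ell_2}\le\beta\sqrt n-\frac{c\ell_2}{\sqrt n}.$$
Dividing by $z_n$ and summing over all choices gives $n^{O(1)}q^\Delta e^{-c\Delta^2}$, which is negligible. □

Call an item *$\Delta$-active* if it belongs to some $\Delta$-geodesic.

**Lemma 9** (ACTIVE ITEMS). *Let $\Delta\ge\Lambda$ be polylogarithmic and $|R|\le4$. The probability that all items of $R$ are $\Delta$-active is $\widetilde O(n^{-|R|/2})$.*

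*Proof.* Choose a longest chain $\gamma$ among the items outside $R$, using only their heights. It is a $\Delta$-geodesic of the full configuration. Extend it, and put $\ell=\lceil\Delta^2\sqrt n\rceil$. For $a\in R$, let $I_a$ be the convex hull of the heights of the items of $\gamma$ in $[a-\ell,a+\ell]$.

On the event of Lemma 8, $I_a$ has length $\widetilde O(\sqrt n)$. On the same event, an extended $\Delta$-geodesic through $a$ meets $\gamma$ on both sides of $a$, at a real or virtual item within distance $\ell$. Hence $x_a\in I_a$ if $a$ is $\Delta$-active. The intervals depend only on the heights outside $R$, so (1) gives the result. □

The next lemma shows that a region containing the geodesic has an excess of points. This lets us locate the geodesic without knowing the local order of the items.

**Lemma 10** (COUNTING IN A STRIP). *Let $J$ be a set of $m$ items. For $j\in J$, fix a set $I_j\subseteq[0,n]$ of measure $pn$, where $\Lambda/\sqrt n\le p\le1/2$. Put*
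$$Z=\#\{j\in J:x_j\in I_j\},\qquad\zeta=mp+\frac{\beta m}{16\sqrt n}.$$
*Each of the following events has probability at most $C\sqrt n\,e^{-cm/(pn)}$.*

*(a) $Z\ge\zeta$, and some geodesic $\gamma$ has $x_j\notin I_j$ for all $j\in\gamma\cap J$.*

*(b) $Z\le\zeta$, and some geodesic $\gamma$ has $x_j\in I_j$ for all $j\in\gamma\cap J$.*

*Proof.* Put $\delta=\beta/16$ and $t=\delta/(2p\sqrt n)\le1$. Let $U_\pm$ be the product distributions with density proportional to $e^{\pm tZ}$. Their normalizing constants satisfy $\mathbb E_Ue^{\pm tZ}\le e^{\pm tmp+mpt^2}$.

(a) Let $L_{\rm out}$ be the largest size of a chain after deleting the items $j\in J$ with $x_j\in I_j$. On the event, $L=L_{\rm out}$. Under $U_+$, the density of $x_j$ outside $I_j$ is at most the uniform density. The surviving points can therefore be coupled to a subset of a uniform configuration, so $\mathbb E_{U_+}q^{L_{\rm out}}\le z_n$. The probability is at most
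$$z_n^{-1}\mathbb E_U\big[q^{L_{\rm out}}e^{t(Z-\zeta)}\big]\le e^{mpt^2-\delta mt/\sqrt n}=e^{-\delta^2m/(4pn)}.$$

(b) Define $L_{\rm in}$ by deleting instead the items $j\in J$ with $x_j\notin I_j$. On the event, $L=L_{\rm in}$. Under $U_-$, the density of $x_j$ on $I_j$, relative to uniform, is
$$\frac{e^{-t}}{1-p+pe^{-t}}\le1-t/4.$$
The surviving points can thus be coupled to a subset of a uniform configuration in which each item of $J$ is independently deleted with probability $t/4$. Let $Q$ be the number of these deletions. By Lemma 5(a),
$$\mathbb E_{U_-}q^{L_{\rm in}}\le\mathbb Ez_{n-Q}\le Ce^{2\beta\sqrt n}\,\mathbb Ee^{-\beta Q/\sqrt n}\le C\sqrt n\,z_n\,e^{-2\delta mt/\sqrt n}.$$
The probability is at most $z_n^{-1}\mathbb E_U[q^{L_{\rm in}}e^{t(\zeta-Z)}]\le C\sqrt n\,e^{mpt^2-\delta mt/\sqrt n}$, as required. □

### 3.3 Reducing the displacement

**Lemma 11** (START). *If $M\ge\Lambda^2w$, Step 2 gives displacement at most $4w$, except with negligible probability.*

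*Proof.* Fix $i$, and let $L'$ be the largest size of a chain without $i$. Write the density as
$$q^{L'}/z_n+(q^L-q^{L'})/z_n.$$
Under the first term, $x_i$ is uniform. The second term is nonnegative and has mass $1-z_{n-1}/z_n\ge c/\sqrt n$. It is supported where $i$ lies on a geodesic. By Lemma 8(a), applied to the virtual item $0$ and to $i$ with $\Delta=\Lambda$, all but a negligible part of this mass has $|x_i-i|\le w$.

Some admissible interval $[a-w,a+w]$ contains $[i-w,i+w]\cap[0,n]$. Its probability exceeds by $c/\sqrt n$ that of every admissible interval with $|a-i|>2w$. By (1), all these probabilities are $O(w/n)$. Bernstein's inequality and a union bound give $|a_i-i|\le2w$ for all $i$, except with probability $n^{O(1)}e^{-cM/w}$. Apply (2). □

**Lemma 12** (HALVING). *Let $\pi$ be fixed with displacement at most $D$, where $1\le D\le n^{4/5}$ and $M\ge\Lambda^{26}\max(D,n/D)$. One round of Step 3 gives displacement at most $D/2$, except with negligible probability.*

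*Proof.* Fix $v$ and write $S_i=S_i^v$.

*The arc contains the geodesic.* We have $|J|\ge\Lambda^3u/2$. Each count $Z(a)$ is covered by Lemma 10, with $p=2u/n$, a common threshold $\zeta$, and $m/(pn)\ge\Lambda^3/4$. Discard the exceptional events of that lemma for all $a$, and that of Lemma 8 for $\Delta=\Lambda$. Their total probability is negligible.

Suppose that a geodesic $\gamma$ contains $k\in B$, and put $b=x_k-k$. Every $j\in\gamma\cap J$ has $|j-k|\le2\Lambda^3u$. Since $u\ge\Lambda^6\sqrt n$, Lemma 8(a) gives
$$|x_j-\pi(j)-b|\le D+O(u/\sqrt\Lambda)\le u/2.$$
For the integer $a$ nearest to $b$ modulo $n$, the strip defining $Z(a)$ contains $\gamma\cap J$, so $Z(a)>\zeta$. If $\|a-b\|>2u$, the strip avoids $\gamma\cap J$, so $Z(a)<\zeta$. Hence $\|\hat a-b\|\le2u$. As $|k-v|\le5D\le u$, we get $x_k\in W$.

*The mean scores increase.* The arc $W$ does not depend on the heights in $B$. If $k,k+1\in B$, then $S_{k+1}-S_k$ therefore changes sign when their heights are exchanged. On $\{Y_k=1\}$, outside the discarded events, both heights lie in $W$ and differ by $\widetilde O(\sqrt n)$. There, $S_{k+1}-S_k=x_{k+1}-x_k$. By (6) and (8),
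$$\mathbb E[S_{k+1}-S_k]\ge c/\sqrt n.\tag{9}$$

*The scores concentrate.* We have $0\le S_i\le6u$. A nonzero score requires both $x_i$ and another height of $B$ to lie in $W$. Since $|B|\le9D$, (1) gives
$$\mathbb ES_i^2\le C\min(u^3/n,\ Du^4/n^2).$$
If $D\ge\sqrt n$, then $u\le2\Lambda^6D$ and $\mathbb ES_i^2\le C\Lambda^{18}D^3/n$. If $D\le\sqrt n$, then $u\le2\Lambda^6\sqrt n$ and $\mathbb ES_i^2\le C\Lambda^{24}D$.

Fix a small constant $\eta>0$. In both cases, Bernstein's inequality bounds the probability that the batch mean of $S_i$ deviates from $\mathbb ES_i$ by more than $\eta D/\sqrt n$ by
$$2\exp\big(-cM\Lambda^{-24}\min(1/D,\ D/n)\big)\le2e^{-c\Lambda^2}.$$
Take a union bound over $v$ and $i$.

*The new ranking.* Pairs with $|\pi(i)-\pi(j)|>2D$ are ordered correctly by $\pi$. For any other pair $i<j$, the set $B$ used by the algorithm contains the whole interval $[i,j]$. Summing (9) shows that the pair is ordered correctly whenever $j-i>D/4$. The numbers $a_i$ in the ranking by wins thus satisfy $|a_i-i|\le D/4$, and (2) concludes. □

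### 3.4 Depth comparisons near the center

We now show that, near the center, a depth comparison has almost the same law as the optimal test of Theorem 6. The other errors in the current permutation hardly affect it.

**Theorem 13** (LOCALITY OF DEPTHS). *Let $D\ge1$ be polylogarithmic, and let $\pi$ be fixed with displacement at most $D$. Suppose that $i<j$ and that $\pi$ ranks $j$ immediately after $i$. Let $\bar\pi$ be $\pi$ with these two items exchanged, and put $Y_\pi=L_\pi-L_{\bar\pi}$. Then*
$$P(Y_\pi=1)=\rho+\widetilde O(n^{-3/2}),\qquad P(Y_\pi=-1)=\rho/q+\widetilde O(n^{-3/2}).$$

*Proof.* Let $\nu$ be the identity with $j$ moved to just after $i$. Define $\bar\nu$ and $Y_\nu$ in the same way as for $\pi$. The four permutations $\pi,\bar\pi,\nu,\bar\nu$ have displacement at most $3D$. Call two distinct items *close* if they differ by at most $6D$. The four permutations order every pair that is not close as the identity does.

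*Step 1: their geodesics are nearly geodesics for the center.* Let $\varphi$ be one of the four permutations, and put $r=\lceil D\Lambda^2\rceil$. Let $E_\varphi$ be the event that some $\varphi$-geodesic contains $r$ disjoint close pairs. Define $E_{\rm id}$ likewise. Lemma 7 holds for every center, so both $P(E_{\rm id})$ and $P_\varphi(E_\varphi)$ are at most
$$\frac{(6Dn)^r}{r!}\Big(\frac C{\sqrt n}\Big)^{2r}\le(C/\Lambda^2)^r.$$

Outside $E_{\rm id}$, delete a maximal family of disjoint close pairs from a geodesic. What remains is a $\varphi$-chain, so $L_\varphi\ge L-2r$. Comparing densities gives
$$P(E_\varphi\setminus E_{\rm id})\le q^{2r}P_\varphi(E_\varphi),$$
which is negligible.

Outside both events, each $\varphi$-geodesic $\gamma$ contains a set with no close pair and with size at least $L-4r$. This set is a chain. Any item of $\gamma$ can be added to it after removing the at most two items close to that item, and the result is again a chain.

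Put $\Delta=5r$ and $\ell=\lceil\Delta^2\sqrt n\rceil$. By the above and Lemma 8(b), the following hold for the geodesics of the four permutations, except with negligible probability:

- all their items are $\Delta$-active;
- any two of them share an item in every interval of $\ell$ consecutive items.

*Step 2: interference is rare.* Let $V=[i-3\ell,i+3\ell]$. Consider the event that $i$ and $j$ are $\Delta$-active and that $V$ contains a close pair of $\Delta$-active items other than $\{i,j\}$. There are $O(D)$ close pairs that meet $\{i,j\}$, and $O(\ell D)$ other close pairs in $V$. By Lemma 9, the event has probability at most
$$D\,\widetilde O(n^{-3/2})+\ell D\,\widetilde O(n^{-2})=\widetilde O(n^{-3/2}).$$
Let $G$ be the event that this does not occur and that the conclusions of Step 1 hold.

*Step 3: $Y_\pi=Y_\nu$ on $G$.* Suppose that $Y_\pi>Y_\nu$; the other case is symmetric. Take a $\pi$-geodesic $\gamma$ and a $\bar\nu$-geodesic $\gamma'$. Since $Y_\pi=1$ or $Y_\nu=-1$, one of them contains both $i$ and $j$. So $\{i,j\}$ is the only close pair of $\Delta$-active items in $V$.

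Choose items $a\in[i-2\ell,i-\ell)$ and $b\in(i+\ell,i+2\ell]$ common to $\gamma$ and $\gamma'$. Cut both chains at $a$ and $b$, into a middle part and two outer parts. If one of these intervals is not contained in $[n]$, make no cut on that side and leave that outer part empty.

The middle parts lie in $V$ and contain no close pair except possibly $\{i,j\}$. Hence the middle of $\gamma$ is a $\nu$-chain, and the middle of $\gamma'$ is a $\bar\pi$-chain. The outer parts contain neither $i$ nor $j$, so those of $\gamma'$ are $\nu$-chains and those of $\gamma$ are $\bar\pi$-chains.

Exchanging the middles therefore produces a $\nu$-chain and a $\bar\pi$-chain with the same total size as $\gamma$ and $\gamma'$. This gives $L_\nu+L_{\bar\pi}\ge L_\pi+L_{\bar\nu}$, that is, $Y_\nu\ge Y_\pi$, a contradiction.

*Step 4: changing the center.* On $G\cap\{Y_\nu\ne0\}$, both $i$ and $j$ are $\Delta$-active. If $L\ne L_\nu$, a geodesic for one of these two orders would contain $j$ and an item strictly between $i$ and $j$. This would be another close pair of $\Delta$-active items in $V$. Thus $P$ and $P_\nu$ have the same density on $G\cap\{Y_\nu\ne0\}$.

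Also $|L-L_\nu|\le1$ everywhere, so $P_\nu(G^c)\le qP(G^c)=\widetilde O(n^{-3/2})$. Together with Step 3, this gives
$$P(Y_\pi=\pm1)=P_\nu(Y_\nu=\pm1)+\widetilde O(n^{-3/2}).$$
Apply Theorem 6 with center $\nu$. □

### 3.5 Proofs of the main theorems

*Proof.* (for THEOREM 3)

If the center is uniform, its posterior probability at $\pi$ is proportional to $q^{\sum_\sigma L_\pi(\sigma)}$, where the sum runs over the sample. A uniformly chosen Ulam median therefore maximizes the probability of exact recovery. By renaming items, its success probability is the same for every center.

(a) Whenever $N\ge\Lambda^{30}n^{3/4}$, we have $M\ge4\Lambda^{26}w$. Lemma 11 applies to Step 2. Conditionally on the earlier batches, Lemma 12 applies to each round of Step 3. These steps use at most $2\Lambda$ batches, hence at most $\min(N,n)/2$ samples. Except with negligible probability, they end with displacement at most
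$$D\le5\Lambda^{27}\max(1,n/N).\tag{10}$$

Suppose that $N\ge n$, and condition on such an outcome. Step 5 makes at most $2nD$ depth comparisons, using $N'\ge N-n/2$ fresh samples. The permutations compared have displacement at most $3D$.

A comparison can be wrong only if a sum of $N'$ independent copies of a variable $Y$ as in Theorem 13 is nonpositive. By Markov's inequality and (7), this has probability at most
$$\big(\mathbb Eq^{-Y/2}\big)^{N'}=\big(1-\kappa/n+\widetilde O(n^{-3/2})\big)^{N'}.\tag{11}$$
For $N\ge(1+\varepsilon)N^*$, this is at most $n^{-1-\varepsilon/2}$. With probability $1-o(1)$ all comparisons are correct, and the algorithm returns $\sigma_0$.

By its optimality, a uniformly chosen median also succeeds with probability $1-o(1)$. It fails with conditional probability at least $1/2$ whenever $\sigma_0$ is not the unique median. Hence $\sigma_0$ is the unique median with probability $1-o(1)$.

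(b) Extra samples can only help. We may therefore use a Poisson number of samples with mean $\bar N=(1-\varepsilon/2)N^*$, since this number exceeds $N$ with probability $1-o(1)$. Let $T_k$ be the sum of $Y_k$ over the sample. It suffices to show that some $T_k$ is negative with high probability, because the center is then not a median.

Choose a set $H$ of $\lfloor n^{1-\varepsilon/4}\rfloor$ odd indices below $n$. If $Y_k\ne0$, each of $k$ and $k+1$ lies on a geodesic. Lemma 9 gives
$$P(Y_k\ne0,\ Y_l\ne0)=\widetilde O(n^{-2})\qquad(k\ne l\text{ in }H).$$
Call a sample *mixed* if $Y_k\ne0$ for at least two $k\in H$. For each $k\in H$, the expected number of mixed samples with $Y_k\ne0$ is $\widetilde O(n^{-\varepsilon/4})$. By Markov's inequality, with high probability at least half of the indices in $H$ have no such sample. Call these indices *free*.

The numbers of unmixed samples with $Y_k=1$ and with $Y_k=-1$, for $k\in H$, are independent Poisson variables. They are also independent of the mixed samples. Their means are $\alpha_+=(1+o(1))\bar N\rho$ and $\alpha_-=(1+o(1))\bar N\rho/q$.

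Put $m=\lfloor\sqrt{\alpha_+\alpha_-}\rfloor$. By Stirling's formula and (7), the two counts equal $m$ and $m+1$, respectively, with probability at least
$$c\Lambda^{-1}e^{-(\sqrt{\alpha_+}-\sqrt{\alpha_-})^2}=n^{-1+\varepsilon/2-o(1)}.$$
Given the mixed samples, these events are independent over the free indices, and each implies $T_k<0$. With at least $|H|/2$ free indices, one of them occurs with probability $1-o(1)$. □

*Proof.* (for THEOREM 4)

*Upper bound.* The negligible failure probability in (10) contributes less than the claimed bound, because $e^{-\kappa N/n}\ge n^{-\kappa C_0}$. If $N<n$, then (10) gives $d_\tau\le nD\le5\Lambda^{27}n^2/N$.

If $n\le N\le C_0n\Lambda$, then (11) is at most $Ce^{-\kappa N/n}$. Each wrong comparison changes two of the numbers $a_i$ by one. By (2), $d_\tau$ is at most four times the number of wrong comparisons. Therefore
$$\mathbb E\,d_\tau\le C\Lambda^{27}ne^{-\kappa N/n}\le C\Lambda^{28}(n^2/N)e^{-\kappa N/n}.$$

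*Lower bound.* Fix ranks $a<b$. Pair each center with the one obtained by exchanging its items of ranks $a$ and $b$. Every output misorders these items for exactly one of the two centers. For a uniform center, the probability of misordering them is thus at least $O_{ab}/2$, where
$$O_{ab}=1-\mathrm{TV}\big(P^{\otimes N},P_{(a\;b)}^{\otimes N}\big).$$
The expected error is at least $\frac12\sum_{a<b}O_{ab}$.

The transposition inverts fewer than $2(b-a)$ pairs. If $L>L_{(a\;b)}$, a geodesic contains one of them. By Lemma 7,
$$\mathrm{TV}(P,P_{(a\;b)})\le P(L>L_{(a\;b)})\le C(b-a)/n.$$
So $O_{ab}\ge1/2$ whenever $b-a\le c_1n/N$, for a constant $c_1>0$. If $N\le c_1n$, there are at least $cn^2/N$ such pairs, which proves the bound.

If $N>c_1n$, use adjacent pairs. The two likelihoods agree when $T_k=0$, so $O_{k,k+1}\ge P^{\otimes N}(T_k=0)$. Put $\mu=N\rho/\sqrt q=O(\Lambda)$ and $m=\lfloor\mu\rfloor$. Keep only the outcomes with exactly $m$ values $1$ and $m$ values $-1$. Stirling's formula and (7) give
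$$O_{k,k+1}\ge\frac{(N)_{2m}}{m!^2}\Big(\frac{\rho^2}q\Big)^m\Big(1-\rho-\frac\rho q\Big)^{N-2m}\ge\frac{c\,e^{-N\rho(1+1/q)+2\mu}}{1+\mu}\ge c\,\frac nN\,e^{-\kappa N/n}.$$
Sum over the $n-1$ values of $k$. □

**Lemma 14** (Time complexity). *Algorithm 1 runs in time $\widetilde O(Nn^2)$, counting uniform random draws and real arithmetic at unit cost.*

*Proof.* Step 2 costs $O(n^2)$ per sample. In Step 3, for one sample and one rank $v$, all counts $Z(a)$ and all scores are found in time $\widetilde O(n)$ by sorting and sliding a window. Each sample is used in only one round. Step 5 makes $\widetilde O(n)$ comparisons, and each needs two longest increasing subsequences per sample, at cost $O(n\log n)$. □

## 4 Conclusions and future work

For every fixed dispersion, exact recovery in the Ulam–Mallows model has a sharp threshold at $n\log n/\kappa$ samples, and polynomial time suffices above it. The depth comparisons proposed in [15] reach this threshold once they are made close to the center. We have not shown that a local search from a random permutation gets there, since Algorithm 1 uses a separate initialization.

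The guarantees are asymptotic. The logarithmic exponents were chosen to keep the proofs short, and they would need to be reduced for use at practical values of $n$.

Two further questions remain open. The first is the threshold when $\theta$ varies with $n$. The second concerns fewer than $n^{3/4}$ samples, where our initialization no longer applies. We do not know whether a polynomial-time algorithm can achieve error $o(n^2)$ in that range.

## REFERENCES

[1] Y. Alimohammadi and K. Asgari, 'Mallows model with learned distance metrics: Sampling and maximum likelihood estimation', arXiv:2507.08108, (2025).

[2] S. R. Azgor, D. Chakraborty, L. V. Cuong, D. Das, M. Habib, and T. L. Nguyen, 'Ulam rank aggregation is hard to approximate for four rankings', arXiv:2609.05874, (2026).

[3] R. Basu and S. Ganguly, 'Connecting eigenvalue rigidity with polymer geometry: Diffusive transversal fluctuations under large deviation', arXiv:1902.09510, (2019).

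[4] M. Braverman and E. Mossel, 'Sorting from noisy information', arXiv:0910.1191, (2009).

[5] I. Caragiannis, A. D. Procaccia, and N. Shah, 'When do noisy votes reveal the truth?', in *ACM Conference on Electronic Commerce*, pp. 143–160, (2013).

[6] D. Chakraborty, D. Das, and R. Krauthgamer, 'Approximating the median under the Ulam metric', in *ACM-SIAM Symposium on Discrete Algorithms*, (2021).

[7] P. Chen, C. Gao, and A. Y. Zhang, 'Optimal full ranking from pairwise comparisons', arXiv:2101.08421, (2021).

[8] D. Coppersmith, L. Fleischer, and A. Rudra, 'Ordering by weighted number of wins gives a good ranking for weighted tournaments', in *ACM-SIAM Symposium on Discrete Algorithms*, (2006).

[9] J.-D. Deuschel and O. Zeitouni, 'On increasing subsequences of i.i.d. samples', *Combinatorics, Probability and Computing*, **8**, 247–263, (1999).

[10] P. Diaconis and R. L. Graham, 'Spearman's footrule as a measure of disarray', *Journal of the Royal Statistical Society B*, **39**, 262–268, (1977).

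[11] N. Fischer, E. Goldenberg, M. Habib, and Karthik C. S., 'Hardness of median and center in the Ulam metric', arXiv:2504.16437, (2025).

[12] C. Greene, 'An extension of Schensted's theorem', *Advances in Mathematics*, **14**, 254–265, (1974).

[13] M. Habib, 'Ulam median is NP-hard for four permutations', arXiv:2608.05544, (2026).

[14] E. Irurozki, B. Calvo, and J. A. Lozano, 'Mallows model under the Ulam distance: a feasible combinatorial approach', (2014).

[15] E. Irurozki and S. Clémençon, 'Universal aggregation of permutations', manuscript.

[16] A. Lascoux and J.-Y. Thibon, 'Vertex operators and the class algebras of symmetric groups', arXiv:math/0102041, (2001).

[17] C. Mao, J. Weed, and P. Rigollet, 'Minimax rates and efficient algorithms for noisy sorting', in *Algorithmic Learning Theory*, (2018).

[18] D. Reimer, 'Proof of the van den Berg–Kesten conjecture', *Combinatorics, Probability and Computing*, **9**, 27–32, (2000).

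[19] T. Seppäläinen, 'Large deviations for increasing sequences on the plane', *Probability Theory and Related Fields*, **112**, 221–244, (1998).

[20] R. P. Stanley, *Enumerative Combinatorics, Volume 2*, Cambridge University Press, 1999.
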